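# Global Parametrization Problem for Non-Singular Hidden Markov Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stationary hidden Markov processes with $d$ hidden states and $m\ge2$ symbols, in the general model where the symbol and the next state may be correlated. Near a non-singular model with positive entries, Hayashi obtained a parametrization without redundancy, of dimension $d^2(m-1)$. We show that this local result is almost as far from being global as dimension theory permits. To cover all processes of such models, $d^2(m-1)+1$ continuous choices of a $d$-state model suffice, and for $d\ge13$ at least $(d-8)(d-12)(m-1)-1$ are necessary. The same number limits the worst-case reproducibility of every estimator, at every sample size. For $d\ge3$, the largest number of connected components of an equivalence class of such models is $m^{\Theta(d^2)}$. Finally, we answer a question of Hayashi by showing that the conditionally independent form needs exactly $d\min(d,m)$ states in the worst case.

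## 1 Introduction

A hidden Markov process does not determine the transition matrices that generate it. Hayashi [1] studied this ambiguity in the tangent space. His general model has $d^2m-d$ parameters. At a non-singular point with positive entries, $d^2-d$ directions are invisible to the observer, and [1, Section 5] chooses
$$l:=d^2(m-1)$$
generators transversal to them. The resulting exponential family has no redundancy near that point.

The generators depend on the point. Hence we ask how many parametrizations without redundancy are needed to describe all non-singular processes. Dimension theory gives the upper bound $l+1$. Our main result is the lower bound $(1-O(1/d))\,l$, uniformly in $m\ge2$. It holds for arbitrary continuous parametrizations, and it persists when relabellings of the hidden states are identified. It therefore differs from the obstruction in [1, Section 8.3], which comes from exchanging two labels.

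The equivalence class itself was described by Ito, Amari and Kobayashi [2], and as a semialgebraic set by Vanluyten, Willems and De Moor [3]. Zubia and Jansen [4] study the complexity of deciding identifiability. For linear and bilinear systems, which have no positivity constraint, the non-existence of a single continuous canonical form is classical [5, 6]. The number that we bound is a version of the Schwarz genus, which Smale used for lower bounds on algorithms [7]. We know of no earlier determination of its growth for hidden Markov models.

Our obstruction comes from positivity. Near a tuple of diagonal matrices, the positivity of an equivalent model reduces to quadratic inequalities. We arrange the hidden states in a cycle, which leaves one free parameter $\xi$. Four further states pass $\xi$ on to almost every matrix entry, and the positivity of these entries forbids about $l$ intervals of values of $\xi$. The gaps between the intervals separate the equivalence class, and they can be opened and closed independently by changing the process. A fixed-point argument then gives the bound.

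Section 2 states the results and indicates where each is proved.

## 2 Summary of obtained results

### 2.1 Global parametrization

Let $\mathcal Y=\{0,\dots,m-1\}$ with $m\ge2$, and let $u$ be the all-ones vector. A *model* is a tuple $\vec W=(W_y)_{y\in\mathcal Y}$ of non-negative $d\times d$ matrices whose sum is irreducible and column stochastic. This is an irreducible $\mathcal Y$-indexed transition matrix in the terminology of [1].

Let $P$ be the stationary distribution. For a word $\alpha=y_k\cdots y_1$, put $W_\alpha=W_{y_k}\cdots W_{y_1}$. The model generates the process
$$\mathsf P(\alpha)=u^TW_\alpha P .$$
The model is *positive* if all its entries are positive. It is *non-singular* if the vectors $W_\alpha P$ span $\mathbb R^d$ and the vectors $u^TW_\alpha$ span the dual space. These are Conditions (E2) and (E1) of [1].

Let $\mathcal P$ be the set of processes of positive non-singular models, with the topology of convergence of word probabilities. A *selection* on $A\subset\mathcal P$ is a continuous map that assigns to each process in $A$ a $d$-state model generating it. Let $\chi(d,m)$ be the least number of subsets that cover $\mathcal P$ and each carry a selection.

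**Theorem 1.** For $m\ge2$ and $d\ge13$,
$$N:=(d-8)(d-12)(m-1)-1\ \le\ \chi(d,m)\ \le\ d^2(m-1)+1 .$$
The upper bound holds for every $d$, with open subsets and positive models. The lower bound allows arbitrary subsets and models with zero entries.

The space $\mathcal P$ is an $l$-dimensional manifold (Lemma 5). Consider a continuous family of positive non-singular models on an open subset of $\mathbb R^l$, in which distinct parameters give distinct processes. By invariance of domain, it defines a selection. Thus at least $N$ such families are needed to cover $\mathcal P$, whether or not they are exponential families.

### 2.2 Local and global equivalence

For $\mathsf P\in\mathcal P$, let $\mathcal E(\mathsf P)$ be the set of positive $d$-state models that generate $\mathsf P$. We call its connected components *local classes*. Two models lie in the same local class exactly when one can be moved to the other through positive models along the indistinguishable directions of [1].

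The next theorem has no continuity assumption. An *estimator* is any map, possibly randomized, from samples in $\mathcal Y^n$ to tuples of $d\times d$ matrices. Distances are Euclidean.

**Theorem 2.** Let $m\ge2$.

(a) For every compact $\mathcal K\subset\mathcal P$ and every $\eta>0$, there are estimators $\hat W_n$ with
$$\liminf_{n\to\infty}\ \inf_{\mathsf P\in\mathcal K}\ \sup_{\vec W\in\mathcal E(\mathsf P)}\ \Pr\nolimits_{\mathsf P}\big[\|\hat W_n-\vec W\|<\eta\big]\ \ge\ \frac1{l+1}.$$

(b) For $d\ge13$, there are a compact $\mathcal K\subset\mathcal P$ and $\eta>0$, depending only on $d$ and $m$, with the following property. For every $n$ and every estimator $\hat W_n$, some $\mathsf P\in\mathcal K$ satisfies
$$\Pr\nolimits_{\mathsf P}\big[\hat W_n\text{ is within }\eta\text{ of a relabelling of an element of }C\big]\le\frac1N$$
for every local class $C\subset\mathcal E(\mathsf P)$.

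The process itself can be estimated uniformly on $\mathcal K$. Nevertheless, in the worst case an estimator concentrates on a single local class with probability only about $1/l$, however large the sample is.

**Theorem 3.** For $m\ge2$ and $d\ge3$, the largest number $c(d,m)$ of local classes of a process in $\mathcal P$ satisfies
$$d!\;m^{d(d-1)/18}\ \le\ c(d,m)\ \le\ (100\,m)^{d^2}.$$

### 2.3 Conditionally independent model

A model is of *independent type* if $W_y=W\operatorname{diag}(V_y)$ for a transition matrix $W$ and emission probabilities $V_y(x)=V(y|x)$. For $m=2$, this family also has dimension $l$, so it is a candidate for a canonical form. The first open problem in [1, Section 9] asks whether some model cannot be reduced to it. We determine the exact cost of the reduction for every alphabet.

**Theorem 4.** Let $d,m\ge2$. The process of every $d$-state model is generated by an independent-type model with at most $d\min(d,m)$ states. On a non-empty open set of positive non-singular models, no smaller number suffices.

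### 2.4 Outline of remaining parts

Section 3 proves the positive statements in Theorems 1 and 2. Section 4 reduces the equivalence problem near a diagonal tuple to explicit inequalities, with the proof of the reduction in Appendix A. Section 5 constructs the main example and completes Theorems 1 and 2. Sections 6 and 7 prove Theorems 3 and 4.

## 3 Hidden Markov model and equivalence

### 3.1 Similarity and normalization

Two tuples are *similar* if $M'_y=T^{-1}M_yT$ for all $y$, with one real invertible matrix $T$. We use the following standard fact [1, 2, 3]. If $\vec W$ is non-singular, then a $d$-state model generates the same process if and only if it is similar to $\vec W$. In that case $T$ can be chosen with $u^TT=u^T$.

Let $\vec M$ be a non-negative tuple with irreducible sum. Let $\lambda$ and $\ell$ be the Perron eigenvalue and the left Perron vector of the sum. As in [1, Section 4.1],
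$$\mathsf N(\vec M):=\big(\lambda^{-1}\operatorname{diag}(\ell)\,M_y\operatorname{diag}(\ell)^{-1}\big)_y$$
is a model. It depends continuously on $\vec M$, and it is unchanged when $\vec M$ is conjugated by a positive diagonal matrix.

### 3.2 Local selections

**Lemma 5.** The space $\mathcal P$ is an $l$-dimensional manifold. The marginal of length $2d-1$ embeds it in a Euclidean space. Every point has a neighborhood that carries a selection of positive models.

*Proof.* Let $\vec W$ be positive and non-singular, with process $\mathsf P$. Choose words $\alpha_1,\dots,\alpha_d$ such that the rows $o_i=u^TW_{\alpha_i}$ form an invertible matrix $O$. We can take $\alpha_1$ empty and each later word of the form $\alpha_jy$ with $j$ an earlier index. Choose words $\beta_j$ of length less than $d$ such that the vectors $W_{\beta_j}P$ form a basis.

Let $\Sigma$ be the affine space of tuples $\vec W'$ with $\sum_yo_1W'_y=o_1$ and with $o_jW'_y=o_i$ whenever $\alpha_i=\alpha_jy$. These are $d$ conditions on rows. They are independent, because the linear independence of the $o_i$ prevents all $m$ one-letter words from being among the $\alpha_i$. Hence $\dim\Sigma=l$.

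For $\mathsf P'\in\mathcal P$ near $\mathsf P$, put
$$H(i,j)=\mathsf P'(\alpha_i\beta_j),\qquad H_y(i,j)=\mathsf P'(\alpha_iy\beta_j),\qquad \Phi(\mathsf P')_y=O^{-1}H_yH^{-1}O .$$
Suppose that $\vec W'$ generates $\mathsf P'$, and let $O'$ have rows $u^TW'_{\alpha_i}$. Then $\Phi(\mathsf P')=T^{-1}\vec W'T$ with $T=O'^{-1}O$. This tuple lies in $\Sigma$ and is close to $\vec W$, so it is a positive model generating $\mathsf P'$. If $\vec W'\in\Sigma$, then $T=I$. Thus $\Phi$ is a homeomorphism between neighborhoods of $\mathsf P$ in $\mathcal P$ and of $\vec W$ in $\Sigma$. It uses only words of length at most $2d-1$. ∎

*Proof of the upper bound in Theorem 1.* Every open cover of a metric space of covering dimension $l$ has an open refinement that is a union of $l+1$ families of pairwise disjoint sets [8]. Apply this to the neighborhoods in Lemma 5. Selections on disjoint open sets combine into one selection. We obtain open sets $U_0,\dots,U_l$ covering $\mathcal P$, with selections $\Phi_0,\dots,\Phi_l$ of positive models. ∎

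*Proof of Theorem 2(a).* Cover $\mathcal K$ by compact sets $\mathcal K_i\subset U_i$. Choose $i\in\{0,\dots,l\}$ uniformly at random. Let $\hat{\mathsf P}\in\mathcal K_i$ have the marginal of length $2d-1$ closest to the empirical one, and output $\Phi_i(\hat{\mathsf P})$. If $\mathcal K_i$ is empty, the output is arbitrary.

The entries of $\Phi_i$ are bounded below on $\mathcal K_i$. So the hidden chains mix uniformly, and the empirical marginal converges in probability uniformly on $\mathcal K_i$. Hence, when $\mathsf P\in\mathcal K_i$, the output converges in probability to $\Phi_i(\mathsf P)$, uniformly in $\mathsf P$. Such an index $i$ is chosen with probability at least $1/(l+1)$. ∎

## 4 Equivalence near a diagonal tuple

### 4.1 Limit inequalities

We write $M(p,q)$ for the entry in row $p$ and column $q$. Our examples are specified by the following data.

**(H1)** Positive lengths $\rho(p,q)$ for $p\ne q$, which satisfy the triangle inequality and $\max\rho<3\min\rho$. They need not be symmetric.

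A triple of distinct states is *tight* if $\rho(p,q)+\rho(q,r)=\rho(p,r)$. In that case the pair $(p,r)$ is *long*, and $q$ is a *middle state* of it. All other pairs of distinct states are *short*. By (H1), both legs $(p,q)$ and $(q,r)$ of a tight triple are short.

**(H2)** Real numbers $\mu_p,\nu_p$ with $|\nu_p-\nu_q|<|\mu_p-\mu_q|$ for $p\ne q$.

Put
$$\lambda^0_p=\Lambda+\nu_p-\mu_p,\qquad \lambda^y_p=\Lambda+\nu_p+\mu_p\quad(y\ge1),$$
where $\Lambda$ makes all these numbers positive. Let $D_y=\operatorname{diag}(\lambda^y_p)_p$. For $p\ne q$ and $y\ge1$, the differences $\lambda^0_p-\lambda^0_q$ and $\lambda^y_p-\lambda^y_q$ are non-zero and have opposite signs.

**(H3)** Matrices $w_y=w_y^s$ with zero diagonal, which depend continuously on a point $s$ of a compact metric space $Q$. They are positive on short pairs and may have any sign on long pairs.

For a matrix $a$ with zero diagonal and $t>0$, put $a^{[t]}(p,q)=t^{\rho(p,q)}a(p,q)$. Define
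$$M_y^{s,t}=D_y+(w^s_y)^{[t]},\qquad M_y^{s,t,a}=(I+a^{[t]})^{-1}M_y^{s,t}(I+a^{[t]}).$$
As $t\to0$, uniformly in $s$ and in bounded $a$, we have
$$M_y^{s,t,a}(p,p)\to\lambda_p^y,\qquad t^{-\rho(p,r)}M_y^{s,t,a}(p,r)\to F_y(p,r)\quad(p\ne r),\tag{1}$$
where
$$F_y(p,r)=w_y(p,r)+(\lambda_p^y-\lambda_r^y)\,a(p,r)+\sum_{q:\ (p,q,r)\text{ tight}}\big[w_y(p,q)a(q,r)-a(p,q)F_y(q,r)\big].\tag{2}$$
Indeed, the triangle inequality and the Neumann series show that the off-diagonal entries of $M_y^{s,t,a}$ are $O(t^{\rho(p,r)})$. Now divide the $(p,r)$ entry of
$$M_y^{s,t}(I+a^{[t]})=(I+a^{[t]})M_y^{s,t,a}$$
by $t^{\rho(p,r)}$, first for short pairs and then for long pairs.

Call $(s,a)$ *feasible* if all $F_y(p,r)$ are non-negative, and *strictly feasible* if all are positive. The set $\mathcal F$ of feasible points is compact. This is because the coefficient of $a(p,r)$ takes both signs, which bounds first the short variables and then the long ones.

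The next proposition says that $\mathcal F$ controls the entire equivalence class. Let $S_d$ denote the group of relabellings.

**Proposition 6.** Assume (H1)–(H3), and assume that every $s\in Q$ has a strictly feasible $a$. Let finitely many disjoint open sets $\mathcal O_j\subset Q\times\mathbb R^{d(d-1)}$ cover $\mathcal F$. Then there is a continuous family $\mathsf P_s\in\mathcal P$, $s\in Q$, for which
$$Z=\{(s,\vec W):\vec W\text{ is a $d$-state model generating }\mathsf P_s\}$$
is a disjoint union of compact sets $Z_{j,g}$, $g\in S_d$, with the following properties.

1. Each $Z_j:=\bigcup_gZ_{j,g}$ is invariant under relabelling.
2. If $(s,\vec W)\in Z_j$, then $(s,a)\in\mathcal O_j$ for some $a$.
3. If $Q$ is a point and $\mathcal O_j$ contains a strictly feasible point, then every $Z_{j,g}$ contains a positive model.

Appendix A proves this by taking $t$ small.

### 4.2 Elimination of long variables

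A long variable $a(p,r)$ occurs only in the expressions $F_y(p,r)$ for that pair. Suppose that the pair has exactly one middle state $q$. Put
$$x=a(p,q),\qquad v=a(q,r),\qquad \sigma=\frac{\nu_p-\nu_r}{\mu_p-\mu_r}\in(-1,1).$$
For $y\ge1$, write $\bar w_y=\frac{1+\sigma}2w_0+\frac{1-\sigma}2w_y$. The same convex combination of $F_0(p,r)$ and $F_y(p,r)$ does not contain $a(p,r)$. It equals
$$G_y=\bar w_y(p,r)+\bar w_y(p,q)\,v-\bar w_y(q,r)\,x+\kappa xv,\qquad \kappa=\sigma(\mu_q-\mu_r)-(\nu_q-\nu_r).\tag{3}$$
Feasibility implies $G_y\ge0$. Conversely, suppose $G_y>0$ for all $y\ge1$. Choosing $a(p,r)$ so that $F_0(p,r)$ is positive and small then makes every $F_y(p,r)$ positive.

The short inequalities bound the short variables. So we can *switch off* a single $G_y$ by taking $w_y(p,r)$ large. We can also switch off any long pair by taking all $w_y(p,r)$ large and $a(p,r)=0$.

In the constructions below, every long inequality that is not mentioned is switched off. Every weight on a short pair is $1$ unless specified otherwise. Short variables that are not mentioned are set to $0$ when we exhibit a strictly feasible point.

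## 5 Construction of a simplex of processes

### 5.1 Construction

Let $Q=\{s\in\mathbb R^N:s_j\ge0,\ \sum_js_j=1\}$.

**Lemma 7.** For $d\ge13$ and $m\ge2$, there are a continuous family $\mathsf P_s\in\mathcal P$, $s\in Q$, and a partition of the set $Z$ of Proposition 6 into compact sets $Z_1,\dots,Z_N$. Each $Z_j$ is invariant under relabelling, and $s_j>0$ on $Z_j$.

*Proof.*

*Step 1: Lengths.* Take $d-4$ *cycle states* $0,\dots,d-5$, with addition modulo $d-4$, and four *hubs* $h_{ij}$, where $i,j\in\{0,1\}$. Call the cycle states $2,\dots,d-6$ *active*. Their number is $k=d-7\ge6$.

Draw an arc of length $3$ from each cycle state $p$ to $p+1$. Draw arcs of length $4$ from each active state of parity $i$ to $h_{ij}$, and from $h_{ij}$ to each active state of parity $j$. Let $\rho$ be the minimum of $8$ and the directed distance. Then (H1) holds, and both legs of a tight triple are arcs.

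The following pairs are long, and each has exactly one middle state.

| Type | Long pair | Middle state | Condition |
|---|---|---|---|
| L1 | $(p,p+2)$ | $p+1$ | $p$ on the cycle |
| L2 | $(p-1,h)$ | $p$ | $p\to h$ is an arc to a hub |
| L3 | $(h,r+1)$ | $r$ | $h\to r$ is an arc from a hub |
| L4 | $(p,r)$ | the hub with the parities of $p,r$ | $p,r$ active, $r-p\notin\{0,1,2\}$ |

In L2 and L3, the parity rule ensures that the long pair is not itself an arc.

*Step 2: Intervals.* Put $J=(m-1)(k^2-1)$ and $\delta=2/(J-1)$. For $1\le y\le m-1$ and active $p,r$ with $(p,r)\ne(d-6,d-6)$, define
$$\iota(y,p,r)=(y-1)(k^2-1)+k(p-2)+(r-2).$$
This is a bijection onto $\{0,\dots,J-1\}$, and $\iota\equiv r-p\pmod{k+1}$. Define
$$b_p=-2+2\delta k(p-2),\qquad b'_r=2\delta(r-2),\qquad \gamma_y=-2\delta(y-1)(k^2-1).$$
Then $|b_p|\le2$, $|b'_r|\le2$, $\gamma_1=0$, and
$$\tfrac12(b_p+b'_r-\gamma_y)=-1+\delta\,\iota(y,p,r).\tag{4}$$

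The $J$ intervals of length $\delta$ centered at the points $-1+\delta\iota$ tile $[-1-\delta/2,\,1+\delta/2]$. Divide them into consecutive groups of $k+1$, and merge the first seven intervals of each group. This leaves
$$(m-1)(k-1)(k-5)=N+1$$
intervals, with centers $\theta_0<\dots<\theta_N$ and radii $R^0_j\ge\delta/2$.

Each center has the form (4), with $\iota$ congruent to one of $3,7,8,\dots,k$ modulo $k+1$. Therefore it belongs to a triple $(y,p,r)$ whose pair $(p,r)$ is of type L4. We call these $N+1$ triples the *tests*.

Put $\tau=\delta/100$. For $s\in Q$, define radii recursively by $R_0(s)=R_0^0$ and
$$\big(\theta_j-R_j(s)\big)-\big(\theta_{j-1}+R_{j-1}(s)\big)=\tau\Big(s_j-\frac1{2N}\Big),\qquad 1\le j\le N.\tag{5}$$
They are continuous in $s$, and $|R_j(s)-R_j^0|\le2\tau$. The left side of (5) is the signed width of the $j$th gap.

*Step 3: Diagonal entries and weights.* Let $\epsilon>0$ be small. All $O(\cdot)$ terms below are uniform in $s$.

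On the cycle, put $\nu_p=0$, $\mu_0=1$, and $\mu_p=\epsilon p$ for $p\ge1$. Give the hubs $\nu_h=-\epsilon$ and the four values $\mu_h=\frac1{10},\frac1{11},\frac1{12},\frac1{13}$. Then (H2) holds. On arcs into hubs, put $w_y(p,h)=1+2\epsilon\gamma_y$ for $y\ge1$.

Write $e_p=a(p,p+1)$ and $\xi=e_0$. The short inequalities imply $|\xi|\le1/(1-\epsilon)$, and they bound the variables on hub arcs by $14$ in absolute value. They hold strictly if all $|e_p|\le1$ and all variables on hub arcs have absolute value at most $4$.

For L1, put $w_y(p,p+2)=\epsilon^2$ for all $y$. Here $\sigma=\kappa=0$, so (3) reads
$$G_y=\epsilon^2+e_{p+1}-e_p .$$
Going around the cycle shows that every feasible point satisfies $e_p=\xi+O(\epsilon^2)$.

For L2 and L3, formula (3) gives, respectively,
$$\kappa=\epsilon\,\frac{\mu_p-\mu_{p-1}}{\mu_{p-1}-\mu_h},\qquad \kappa=\epsilon\,\frac{\mu_{r+1}-\mu_r}{\mu_h-\mu_{r+1}}.$$
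Both are $O(\epsilon^2)$, since state $0$ is not involved. Put $w_0=w_1=b_p$ on the pair L2, and $w_0=w_1=-b'_r$ on the pair L3. The corresponding expressions $G_1$ are
$$a(p,h)-e_{p-1}+b_p+O(\epsilon^2),\qquad e_r-b'_r-a(h,r)+O(\epsilon^2).\tag{6}$$

For L4, we have $\sigma=0$ and $\kappa=\epsilon$. Put $w_0(p,r)=0$. With $x=a(p,h)$ and $v=a(h,r)$,
$$G_y=\tfrac12w_y(p,r)+(1+\epsilon\gamma_y)v-x+\epsilon xv .$$
On the bounded range under consideration, this increases in $v$ and decreases in $x$. At $x=\xi-b_p$ and $v=\xi-b'_r$, it equals
$$\tfrac12w_y(p,r)+b_p-b'_r+\epsilon(\xi-b'_r)(\xi-b_p+\gamma_y).$$
For the $j$th test, this quadratic in $\xi$ has its minimum at $\theta_j$, by (4). We choose $w_y^s(p,r)$ so that it equals
$$\epsilon\big[(\xi-\theta_j)^2-R_j(s)^2\big].\tag{7}$$
This completes the data, and (H3) holds.

*Step 4: Feasible points.* Let $(s,a)$ be feasible. By (6),
$$a(p,h)\ge\xi-b_p-O(\epsilon^2),\qquad a(h,r)\le\xi-b'_r+O(\epsilon^2).$$
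Monotonicity and (7) now give
$$|\xi-\theta_j|\ge R_j(s)-O(\epsilon)\qquad(0\le j\le N).$$
Also $|\xi|\le1+O(\epsilon)$, whereas the outer endpoints of the first and last intervals have absolute value at least $1+\delta/4$. Hence $\theta_{j-1}<\xi<\theta_j$ for some $j\in\{1,\dots,N\}$.

The width (5) of that gap is at least $-O(\epsilon)$. For small $\epsilon$, this forces $s_j>0$. Thus $\mathcal F$ is covered by the disjoint open sets
$$\mathcal O_j=\{(s,a):\theta_{j-1}<a(0,1)<\theta_j,\ s_j>0\}.$$

*Step 5: Strictly feasible points.* Given $s$, choose $j$ with $s_j\ge1/N$. Let $\xi$ be the midpoint of the $j$th gap. Then $|\xi|<1$, and $\xi$ has distance at least $\tau/(4N)$ from all $N+1$ intervals. Put
$$e_p=\xi,\qquad a(p,h)=\xi-b_p+\epsilon^{3/2},\qquad a(h,r)=\xi-b'_r-\epsilon^{3/2}.$$
The short inequalities and those of type L1 hold strictly. The expressions (6) equal $\epsilon^{3/2}+O(\epsilon^2)$. Each test differs from (7) by $O(\epsilon^{3/2})$, and (7) is at least a positive constant times $\epsilon$. By Section 4.2, the long variables can be chosen to give a strictly feasible point.

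Fix a sufficiently small $\epsilon$ and apply Proposition 6. ∎

### 5.2 Proofs of the lower bounds

We use the following open form of the Knaster–Kuratowski–Mazurkiewicz lemma [9].

**(KKM)** If relatively open sets $U_j\subset\{s\in Q:s_j>0\}$, $1\le j\le N$, cover $Q$, then they have a common point.

Indeed, a subordinate partition of unity maps $Q$ to $Q$ and each face into itself. Such a map is onto, and a preimage of the barycenter lies in every $U_j$.

*Proof of the lower bound in Theorem 1.* Suppose that $K$ sets with selections $\Phi_1,\dots,\Phi_K$ cover $\mathcal P$. Let $A_1,\dots,A_K\subset Q$ be their preimages under the family of Lemma 7. Put
$$A_{ij}=\{s\in A_i:(s,\Phi_i(\mathsf P_s))\in Z_j\}.$$
For fixed $i$, these sets partition $A_i$ into relatively open and closed subsets. With the convention $\operatorname{dist}(s,\emptyset)=\infty$, define
$$U_{ij}=\{s\in Q:\ s_j>0,\ \operatorname{dist}(s,A_{ij})<\operatorname{dist}(s,A_i\setminus A_{ij})\}.$$
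The set $U_{ij}$ is open and contains $A_{ij}$. For fixed $i$, the sets $U_{ij}$ are pairwise disjoint.

By (KKM), the sets $U_j=\bigcup_iU_{ij}$ have a common point. For each $j$, this point lies in some $U_{i(j),j}$, and the indices $i(j)$ must be distinct. Therefore $K\ge N$. ∎

Since each $Z_j$ is invariant under relabelling, the same proof applies to selections that are continuous only up to relabelling.

*Proof of Theorem 2(b).* Let $\mathcal K=\{\mathsf P_s:s\in Q\}$. By compactness, choose $\eta>0$ such that the open $\eta$-neighborhoods $Z_j^\eta$ are pairwise disjoint and $s_j>0$ on $Z_j^\eta$. For a given estimator, put
$$f_j(s)=\Pr\nolimits_{\mathsf P_s}\big[(s,\hat W_n)\in Z_j^\eta\big].$$
There are finitely many samples, and their probabilities are continuous in $s$. Fatou's lemma therefore shows that $f_j$ is lower semicontinuous.

The open sets $U_j=\{f_j>1/N\}$ lie in $\{s_j>0\}$. They have no common point, because $\sum_jf_j\le1$. By (KKM), they do not cover $Q$. So some $s$ satisfies $f_j(s)\le1/N$ for every $j$.

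A local class of $\mathsf P_s$, together with all its relabellings, lies in the fiber of a single $Z_j$ over $s$. The event in the theorem thus has probability at most $f_j(s)$. ∎

**Remark 8.** Fixed-point arguments of this kind are used for replicability in learning theory [10, 11]. The work specific to hidden Markov models is Lemma 7, where almost every one of the $l$ parameters contributes a vertex of the simplex.

## 6 Number of local classes

*Proof of Theorem 3.*

*Step 1: Upper bound.* Fix a non-singular model $\vec W$ of $\mathsf P$. The set $\mathcal E(\mathsf P)$ is a continuous image of
$$\{(S,T):ST=I,\ u^TT=u^T,\ SW_yT>0\text{ for all }y\}.$$
We use [12, Theorem 1.1]. On a real variety of dimension $k'$ in $\mathbb R^k$, defined by equations of degree at most $2$, the sign conditions of $h$ polynomials of degree at most $2$ have at most
$$2\cdot3^{k-1}\sum_{j\le k'}\binom hj4^j$$
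connected components in total. Here $k=2d^2$, $k'\le d^2$ and $h=md^2$. The bound is at most $(36em)^{d^2}\le(100m)^{d^2}$.

*Step 2: Lengths.* Number the states $1,\dots,d$. The sums of three distinct states take $3d-8$ values. Hence some value $c$ is the sum of
$$L\ge\binom d3\Big/(3d-8)\ge d(d-1)/18$$
triples $p<q<r$. Two of these triples share at most one state. Orient each as $p\to q\to r\to p$, and call these arcs *forward*.

Put $\bar p=p-c/3$ and $\phi(p,q)=(\bar p^2+\bar q^2)/2+2\bar p\bar q$. For a small $\zeta>0$ and each forward arc $(p,q)$, define
$$\rho(p,q)=1+\zeta\phi(p,q),\qquad \rho(q,p)=2-\zeta\phi(p,q).$$
Give all remaining pairs length $3/2$.

For small $\zeta$, the triangle inequality is strict except possibly when $(p,q)$, $(q,r)$ and $(r,p)$ are all forward. In that case,
$$\rho(p,q)+\rho(q,r)-\rho(p,r)=\zeta(p+q+r-c)^2 .$$
So (H1) holds, and the tight triples are exactly the rotations of the $L$ chosen triples. The system (2) splits into independent systems, one for each chosen triple, together with unused short pairs.

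*Step 3: One triple.* Put $\mu_p=p/(2d)$ and $\nu_p=-\epsilon\mu_p^2$, with $\epsilon$ small. Then (H2) holds. In (3), the tight triple $(p,q,r)$ has
$$\kappa=\epsilon(\mu_q-\mu_p)(\mu_q-\mu_r).$$
Write $\epsilon k_1,\epsilon k_2,\epsilon k_3$ for the values of the three rotations. Their sum is $\epsilon K$, where
$$K=\tfrac12\big[(\mu_p-\mu_q)^2+(\mu_q-\mu_r)^2+(\mu_r-\mu_p)^2\big]>0 .$$

For $1\le y\le m-1$, put $\theta_y=(y-1)/m$. Define $\gamma_y$ and $c_y$ by
$$K\xi^2+\gamma_y\xi+c_y=K\big[(\xi-\theta_y)^2-(4m)^{-2}\big].$$
In particular, $\gamma_1=0$. For $y\ge1$, put $w_y(p,q)=1+2\epsilon\gamma_y$, and choose the weights on $(p,r)$ so that $\bar w_y(p,r)=\epsilon c_y$. On the other two long pairs, put $w_0=w_1=0$.

Let $x_1=a(p,q)$, $x_2=a(q,r)$ and $x_3=a(r,p)$. The short inequalities bound these variables, and they hold strictly when all $|x_i|\le1$. The expressions (3) are
$$\begin{aligned}
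G_y&=\epsilon c_y+(1+\epsilon\gamma_y)x_2-x_1+\epsilon k_1x_1x_2+O(\epsilon^2),\\
G'&=x_3-x_2+\epsilon k_2x_2x_3,\\
G''&=x_1-x_3+\epsilon k_3x_3x_1 .
\end{aligned}$$
Their non-negativity forces $x_2,x_3=x_1+O(\epsilon)$. Whenever these estimates hold,
$$G_y+G'+G''=\epsilon K\big[(x_1-\theta_y)^2-(4m)^{-2}\big]+O(\epsilon^2).\tag{8}$$
Thus, for small $\epsilon$, no feasible point has $x_1=\theta_y$.

Conversely, take $x_1=(j-\frac12)/m$ for any $j\in\{0,\dots,m-1\}$. Solve $G''=\epsilon^2$ for $x_3$, and then $G'=\epsilon^2$ for $x_2$. By (8), all $G_y$ are positive. So each of the $m$ components of $\mathbb R\setminus\{\theta_1,\dots,\theta_{m-1}\}$ contains the coordinate $x_1$ of a strictly feasible point.

*Step 4: All triples.* Choosing one of these components for each triple gives $m^L$ disjoint open sets. They cover $\mathcal F$, and each contains a strictly feasible point. Apply Proposition 6 with $Q$ a point. It divides $\mathcal E(\mathsf P)$ into $d!\,m^L$ non-empty, relatively open and closed sets. ∎

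**Remark 9.** The quadratic lengths in Step 2 adapt Strassen's degeneration of matrix multiplication to independent products [13]. The three cyclic inequalities resemble those for triangles between nested polygons, which Mond, Smith and van Straten used to count components of spaces of stochastic factorizations [14]. Paths of positive matrices similar to a single given matrix are studied in [15].

## 7 Conditionally independent case

*Proof of Theorem 4.*

*Step 1: Upper bound.* We use the two usual enlargements of the hidden system. The pair $(X_i,Y_i)$ is a Markov chain with $dm$ states, and it determines $Y_i$. The pair $(X_{i-1},X_i)$ is a Markov chain with $d^2$ states, and the symbols are conditionally independent given this chain. Discard the states of stationary probability zero in either chain.

*Step 2: A limiting array.* The non-negative rank of a three-way array is the least number of non-negative rank-one arrays that sum to it. A bound on this rank is preserved under limits, as one sees by normalizing the factors.

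Put $q=\min(d,m)$ and take the hidden system $\mathbb Z_d$, with cyclic shift $Se_x=e_{x+1}$. Let
$$M_0=\operatorname{diag}(2,1,\dots,1),\qquad M_y=S^y\quad(1\le y<q),\qquad M_y=0\quad(y\ge q).$$
Let $\mathsf P$ be the process of $\mathsf N(\vec M)$, and consider
$$A_n(i,y,j)=\mathsf P(0^n\,1^{d-i}\,y\,1^j\,0^n),\qquad 0\le i,j<d .$$
We have $2^{-n}M_0^n\to e_0e_0^T$. Therefore, after rescaling its slices by positive numbers, $A_n$ converges to the array $M_y(i,j)$.

The limit has $dq$ non-zero entries, at the positions with $i=j+y$ and $y<q$. Any two coordinates of such a position determine the third. Hence a non-negative rank-one summand has at most one non-zero entry, and the non-negative rank of the limit is $dq$.

It follows that $A_n$ has non-negative rank at least $dq$ for some $n$. The same holds for the corresponding array of every model sufficiently close to $\mathsf N(\vec M)$. Almost all of these models are positive and non-singular [1, Section 3.1], and these are open conditions.

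*Step 3: Lower bound.* An independent-type model with $K$ states satisfies
$$\mathsf P(\alpha y\beta)=\sum_{x=1}^K\big(u^TW_\alpha We_x\big)\,V(y|x)\,\big(e_x^TW_\beta P\big).$$
Its array $A_n$ thus has non-negative rank at most $K$. Hence $K\ge dq$. ∎

**Remark 10.** The two forms are also called Mealy and Moore models and are compared in [3]. The relation between the independent type and tensor decomposition is used in [16, 17]. The new point of Theorem 4 is the exact worst-case number of states, attained on an open set.

## 8 Conclusion

The local parametrizations of [1] cannot be merged into substantially fewer than $d^2(m-1)$ continuous ones when $d$ is large. The obstruction already occurs for binary observations and for positive non-singular models. It also limits the reproducibility of arbitrary estimators. Moreover, one equivalence class can consist of $m^{\Theta(d^2)}$ local classes.

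Several problems remain. The bounds in Theorem 1 differ by $O(dm)$, and we have not determined $\chi(d,m)$ exactly. The constant in the exponent of Theorem 3 is also open. Our examples have very small off-diagonal entries, and we give no quantitative estimate for $\eta$ in Theorem 2(b). It would be useful to know how many selections are needed when the entries are bounded below by a given constant.

## Appendix A Proof of Proposition 6

We first prove two lemmas on tuples near $\vec D=(D_y)_y$. Absolute values and inequalities of matrices are entrywise. Let $\langle\vec M\rangle$ be the matrix $\sum_y|M_y|$ with its diagonal replaced by zero.

**Lemma 11.** A positive tuple sufficiently close to $\vec D$ has no common invariant subspace other than $0$ and $\mathbb R^d$.

*Proof.* Otherwise, take positive tuples converging to $\vec D$ that have proper non-zero invariant subspaces. Along a subsequence, the subspaces converge to an invariant subspace of $D_0$. Since $D_0$ has simple spectrum, the limit is a coordinate subspace $\mathbb R^S$.

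The subspaces are then graphs of maps $X:\mathbb R^S\to\mathbb R^{S^c}$ with $X\to0$. In block form, invariance means
$$M_{21}+M_{22}X-XM_{11}-XM_{12}X=0$$
for every matrix of the tuple. At an entry $(p,q)$ where $|X|$ is largest, this gives
$$M_y(p,q)+(\lambda_p^y-\lambda_q^y)X(p,q)+o(1)|X(p,q)|=0 .$$
Choose $y\in\{0,1\}$ so that the second term is non-negative. The left side is then positive, which is a contradiction. ∎

**Lemma 12.** There is a constant $c$ with the following property. Let $\vec M$ and $\vec M'$ be sufficiently close to $\vec D$, and let $T$ have unit diagonal and be sufficiently close to $I$. Assume that $\vec MT=T\vec M'$ and that $M'_0(p,q)M'_1(p,q)\ge0$ for $p\ne q$. Then
$$|T-I|\le\sum_{k\ge1}c^k\langle\vec M\rangle^k .$$

*Proof.* Put $A=T-I$, $B=\langle\vec M\rangle$ and $U=|A|+B+\langle\vec M'\rangle$. For $p\ne q$, the $(p,q)$ entry of $M_yT=TM'_y$ gives
$$\big|\big(M_y(p,p)-M'_y(q,q)\big)A(p,q)-M'_y(p,q)\big|\le(B+U^2)(p,q).$$
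The coefficients of $A(p,q)$ for $y=0$ and $y=1$ have opposite signs and are bounded away from zero. By the sign assumption, for one of these two letters the terms on the left do not cancel. This bounds $|A(p,q)|$ by a constant times the right side. The same inequality then bounds every $|M'_y(p,q)|$. Hence
$$U\le c_0(B+U^2)$$
for a constant $c_0\ge1$.

Let $C_k\le4^k$ denote the Catalan numbers. For small $B$, the series
$$U_*=\sum_{k\ge1}C_{k-1}c_0^{2k-1}B^k$$
converges and satisfies $U_*=c_0(B+U_*^2)$. The positive part $X$ of $U-U_*$ therefore satisfies $X\le c_0(XU+U_*X)$. Since $U$ and $U_*$ are small, $X=0$. Take $c=4c_0^2$. ∎

*Proof of Proposition 6.*

*Step 1: The processes.* By compactness of $Q$, finitely many matrices $a$ provide a strictly feasible point over every $s$, with a uniform margin. For small $t$, the corresponding tuples $\vec M^{s,t,a}$ are positive by (1). By Lemma 11, they have no proper non-zero invariant subspace. Neither does any tuple similar to $\vec M^{s,t}$.

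It follows that their normalizations are non-singular, since the reachable space and the unobservable space are invariant. It also follows that every non-negative tuple similar to $\vec M^{s,t}$ has irreducible sum.

Let $\mathsf P_s$ be the process of $\mathsf N(\vec M^{s,t,a})$ for such an $a$. It does not depend on the choice of $a$, and it is continuous in $s$. By Section 3.1, its $d$-state models are exactly the normalizations of the non-negative tuples similar to $\vec M^{s,t}$.

Steps 2–4 prove the following claim.

> Let $t_n\to0$ and $s_n\to s$. Let $\vec M'_n$ be non-negative and similar to $\vec M_n:=\vec M^{s_n,t_n}$. Along a subsequence, up to relabelling and positive diagonal conjugation, $\vec M'_n=\vec M^{s_n,t_n,a_n}$, where $a_n\to a$ and $(s,a)\in\mathcal F$.

*Step 2: Convergence to the diagonal tuple.* After a positive diagonal conjugation, all column sums of $\sum_yM'_{n,y}$ equal its Perron eigenvalue, which is bounded in $n$. So a subsequence converges to a non-negative tuple $\vec M^\infty$. By similarity,
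$$\det\Big(zI-\sum_y\alpha_yM_y^\infty\Big)=\prod_p\Big(z-\sum_y\alpha_y\lambda_p^y\Big)\tag{9}$$
as polynomials in $z$ and the $\alpha_y$.

Put $\sum_yM^\infty_y$ in block triangular form with irreducible diagonal blocks. By unique factorization, each block accounts for the factors of (9) indexed by some set $S$ of states. Take $\alpha_0=\alpha$ and $\alpha_y=(1-\alpha)/(m-1)$ for $y\ge1$, where $0<\alpha<1$. The largest eigenvalue of the block is
$$\max_{p\in S}\big(\alpha\lambda_p^0+(1-\alpha)\lambda_p^1\big),$$
and it is simple by the Perron–Frobenius theorem.

If $|S|\ge2$, then (H2) shows that the maximizing state near $\alpha=0$ differs from the one near $\alpha=1$. A tie occurs in between, contradicting simplicity. Thus all blocks have size one.

After relabelling, $\vec M^\infty$ has the diagonal entries of $\vec D$ and is triangular in some order of the states. Conjugate $\vec M'_n$ by a diagonal matrix whose entries, in this order, are successive powers of a number tending to zero sufficiently slowly. We may then assume that $\vec M'_n\to\vec D$.

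*Step 3: A conjugating matrix near the identity.* Since $D_0$ has simple spectrum, there are $E_n,E'_n\to I$ with unit diagonals such that
$$\vec K_n=E_n\vec M_nE_n^{-1},\qquad \vec K'_n=E'_n\vec M'_nE_n'^{-1}$$
have the same diagonal matrix as their component $y=0$. These tuples are similar, so $\vec K_n=\Gamma_n\vec K'_n\Gamma_n^{-1}$ with $\Gamma_n$ diagonal.

Apply Lemma 12 to $\vec K'_nE'_n=E'_n\vec M'_n$, and conjugate the resulting inequality by $|\Gamma_n|$. We obtain
$$|\Gamma_nE'_n\Gamma_n^{-1}-I|\le\sum_{k\ge1}c^k\langle\vec K_n\rangle^k\longrightarrow0 .$$
Hence $T_n:=E_n^{-1}\Gamma_nE'_n\Gamma_n^{-1}\to I$, and
$$\vec M_nT_n=T_n\vec M''_n,\qquad \vec M''_n:=\Gamma_n\vec M'_n\Gamma_n^{-1}\to\vec D .$$
By rescaling the columns of $T_n$ and changing $\Gamma_n$ accordingly, we may assume that $T_n$ has unit diagonal.

*Step 4: Orders of magnitude and signs.* The tuple $\vec M''_n$ satisfies the sign assumption of Lemma 12. So that lemma and (H1) give
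$$|T_n(p,q)|=O\big(t_n^{\rho(p,q)}\big)\qquad(p\ne q).$$
Thus $T_n=I+a_n^{[t_n]}$ with $a_n$ bounded. Pass to a subsequence on which $a_n\to a$ and the signs $\varepsilon_p$ of the diagonal entries of $\Gamma_n$ are constant. By (1),
$$\varepsilon_p\varepsilon_qF_y(p,q)\ge0 .$$

For a short pair, some convex combination of $F_0(p,q)$ and $F_1(p,q)$ equals the same combination of $w_0(p,q)$ and $w_1(p,q)$, which is positive. So $\varepsilon_p=\varepsilon_q$ on short pairs. Every long pair is joined by two short pairs, and therefore all signs agree. We may take $\Gamma_n$ positive, and $(s,a)\in\mathcal F$. The claim follows.

*Step 5: The partition.* Choose $K$ such that $\|a\|<K$ on $\mathcal F$. The set
$$\mathcal F_t=\{(s,a):\|a\|\le K,\ \vec M^{s,t,a}\ge0\}$$
is compact. By (1), it lies in $\bigcup_j\mathcal O_j$ for small $t$. By the claim, for small $t$ the continuous map
$$\Psi:S_d\times\mathcal F_t\to Z,\qquad \Psi(g,s,a)=\big(s,\ g\cdot\mathsf N(\vec M^{s,t,a})\big)$$
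is onto.

It is also one-to-one. The diagonal entries of the component $y=0$ are proportional to numbers close to the distinct values $\lambda^0_p$, so they determine $g$. If $a$ and $a'$ give the same normalization, then
$$(I+a^{[t]})\,\Gamma\,(I+a'^{[t]})^{-1}$$
commutes with $\vec M^{s,t}$ for some positive diagonal $\Gamma$. This matrix has a real eigenvalue, because it commutes with $M_0^{s,t}$, whose spectrum is real and simple. The corresponding eigenspace is invariant under the tuple, so the matrix is scalar by Step 1. Comparing diagonals shows that $\Gamma$ is scalar and $a=a'$.

Fix such a small $t$, and put
$$Z_{j,g}=\Psi\big(\{g\}\times(\mathcal F_t\cap\mathcal O_j)\big).$$
Each $\mathcal F_t\cap\mathcal O_j$ is closed in $\mathcal F_t$, since the $\mathcal O_j$ are disjoint and open. So the sets $Z_{j,g}$ are compact and partition $Z$. Properties 1 and 2 follow from the definition. For Property 3, choose one strictly feasible point in each relevant $\mathcal O_j$, and take $t$ small enough that (1) makes these finitely many tuples positive. ∎
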